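\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\tr}{\operatorname{tr}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cc}{\tilde{c}}

\newtheorem{assumption}{\textit{Assumption}}
\newtheorem{remark}{\textit{Remark}}
\newtheorem{algorithm}{\textit{Algorithm}}
\newtheorem{proposition}{\textit{Proposition}}
\newtheorem{corollary}{\textit{Corollary}}
\newtheorem{theorem}{\textit{Theorem}}
\newtheorem{lemma}{\textit{Lemma}}

\title{Locally minimax denoising of high dimensional biological data with dependent observations}
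\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Studies of genetic effects on expression gain power by using the other genes to remove unwanted variation from the gene under test. With dependent samples, existing guarantees for this step cover a fixed number of sufficiently strong latent factors. I determine the attainable precision without a factor model. The effect is scalar, and the genotype is a known linear function of independent sub-Gaussian variables that is independent of the background expression matrix. That matrix is arbitrary, apart from a bound on the mean square of the tested gene. One polynomial time estimator gives asymptotically valid tests down to polynomially small levels and attains the exact local asymptotic minimax risk, over neighborhoods defined by quadratic forms built from the design and the other genes. The bound is a noncommutative analogue of Kolmogorov's interpolation formula. When the ratio of samples to genes and the relevant trace moments converge, the information averaged over genes is at least a free Fisher information, which is the exact bound if the left singular vectors are uniformly distributed. In a Gaussian factor model with gene-specific variance components and many more genes than samples, the estimator is efficient for any number of factors, whereas regressing out factors can be worse by an arbitrarily large multiple.
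\end{abstract}

\section{Introduction}
\label{section:Introduction}

Studies that map expression quantitative trait loci (eQTLs) almost always begin by denoising the expression matrix. When the samples are dependent, it is known only in special cases how much this can achieve and how it should be done.

Let $Y\in\R^{p\times n}$ hold the expression of $p$ genes in $n$ samples, and fix a gene $g$. If $X\in\R^n$ is the centered genotype at a candidate locus, then
\begin{align}
\label{equation:Model}
Y_{g*}=sX+M_{g*},\qquad Y_{h*}=M_{h*}\quad(h\neq g),
\end{align}
where $s\in\R$ is the effect of interest. The background $M$ contains all other variation and is independent of $X$. For longitudinal, multi-tissue and family data, McKennan \cite{McKennan} models it as $M=LC^\T+E$. Here $C\in\R^{n\times K}$ contains latent factors with strengths $\lambda_1\geq\cdots\geq\lambda_K$, and row $h$ of $E$ has covariance $V_h=\sum_{j=1}^b v_{h,j}B_j$ for known matrices $B_j$. I ask three questions.
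\begin{enumerate}[label=(\alph*)]
\item How precisely can $s$ be estimated against a given background?\label{goal:limit}
\item Can one procedure reach that precision without knowing the number of factors, their strengths or the variance components?\label{goal:attain}
\item What can be said about the precision before any genotype is examined?\label{goal:predict}
\end{enumerate}

Earlier methods fall into two groups. The first estimates the factors and regresses them out \cite{SVA,PEER,CATE,CorrConf}. For dependent samples, Theorem 5 of \cite{McKennan} shows that this is asymptotically as good as having no factors. It requires that $K$ be fixed and known, that $\lambda_K$ be bounded below, and that $n^{3/2}/(p\lambda_K)\to0$. Later work treats inference with weak factors \cite{FanYanZheng} and with an overestimated but fixed number of them \cite{Liao}. A theory with fixed $K$ cannot explain why weak factors matter, because a factor of bounded strength accounts for a fraction $O(1/n)$ of a typical gene's variance. Yet \cite{McKennan} finds 48\% more genes with an eQTL than the next best method, and credits moderate and weak factors for the gain.

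The second group weights the samples by the inverse of a covariance matrix estimated from the genes \cite{ICE,Listgarten,Panama}. The closest optimality result that I know of is due to Robinson, Malinas and Hero \cite{Robinson}, who build on \cite{LedoitPeche}. They prove that nonlinear shrinkage is best among filters that shrink the eigenvalues of the sample covariance. In the present language, their genes are independent and identically distributed with a bounded covariance, and their $X$ is uniform on a sphere. This excludes strong factors, gene-specific covariances and repeated measurements of one genotype.

In this work, I answer \ref{goal:limit}--\ref{goal:predict} without a model for $M$. I assume that $X=Az$ for a known matrix $A$ and a vector $z$ of independent sub-Gaussian variables, and that $M_{g*}$ has bounded mean square. First, Section~\ref{section:Estimation} gives an estimator that searches over noncommutative polynomials in the design matrices and the resolvent of the other genes. Its tests are asymptotically valid for every such background (Theorem~\ref{theorem:Valid}). The main result, Theorem~\ref{theorem:Minimax}, shows that it attains the exact minimax risk and power over backgrounds that nearly share the quadratic forms of $M_{g*}$ in those polynomials. The limit has a closed form. The gene's background splits into a singular part, which costs nothing, and a part with a noncommutative density, whose inverse gives the information. Regressing out factors addresses the first part, and weighting addresses the second.

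Second, I evaluate the bound. When $n/p$ and the relevant trace moments converge, Theorem~\ref{theorem:Average} shows that the information averaged over genes is at least a free Fisher information that depends only on $M^\T M$ and the design. This inequality is deterministic, and it is exact for uniformly distributed left singular vectors. Theorem~\ref{theorem:Factor} returns to the factor model, with independent noise rows and $p\gtrsim n$. The factor-free variance is attained for most genes whenever $\sum_r\min(\lambda_r,1)=o(n)$. If $p/n\to\infty$ and the tested gene has Gaussian loadings and noise, the estimator is efficient for every $K\leq n$.

Several ingredients have precedents. Taking validity from a randomized covariate is the principle behind regression adjustment in experiments \cite{Lin,Wager}. Adaptive weighting goes back at least to Hannan \cite{Hannan}. For independent clusters, \cite{QIF} expands the weights in basis matrices and \cite{YoungShah} minimizes an estimated variance. Proving efficiency through a tractable submodel with matching moments follows Chamberlain \cite{Chamberlain}. Free Fisher information is due to Voiculescu \cite{Voiculescu1,Voiculescu5}, and its rectangular version to Benaych-Georges \cite{BenaychGeorges}. What is new here, to my knowledge, is an attained efficiency bound for a single arbitrary matrix and a noncommuting design. The Supplementary Material contains the proofs.

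\section{Notation and a model for the data}
\subsection{Notation}

I write $\|\cdot\|$ for the Euclidean and operator norms, $\tr=n^{-1}\Tr$, and $\bar\Phi(t)=\Prob\{N(0,1)>t\}$. Given symmetric matrices $D_1,\ldots,D_q$, a word $w=(j_1,\ldots,j_k)$ has length $|w|=k$ and value $D_w=D_{j_1}\cdots D_{j_k}$. The empty word has value $I_n$. A polynomial is a finite real linear combination of words, and the same symbol denotes a polynomial and its value. The constant $c>1$ is fixed, while $\cc$ may change between occurrences. Limits are taken as $n\to\infty$.

\subsection{The model for the data}

I assume \eqref{equation:Model} and abbreviate $y=Y_{g*}$ and $m=M_{g*}$. The genotype is
\begin{align*}
X=Az,\qquad \Psi=\E(XX^\T)=AA^\T,
\end{align*}
where $A\in\R^{n\times d}$ is known and $z\in\R^d$ is observed and has independent standardized entries. For example, $A=I_d\otimes\mathbf 1_T$ if $d$ unrelated individuals are each measured under $T$ conditions. For related individuals, $\Psi$ is a kinship matrix and $X=Az$ is a working model.

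Except in Section~\ref{subsection:Factor}, probabilities are conditional on $M$. The background may therefore contain any number of factors, observed covariates, the effects of independent loci, and any dependence across genes and samples. If the locus also affects a known set of other genes, those rows are deleted first.

The other genes enter through
\begin{align*}
G_g=p^{-1}\sum_{h\neq g}M_{h*}M_{h*}^\T,\qquad R_g=(I_n+G_g)^{-1}.
\end{align*}
With $c$ a known bound on $\|\Psi\|$ and the $\|B_j\|$, I define $q=b+2$ symmetric contractions, called the \emph{kernels}:
\begin{align*}
(D_1,\ldots,D_q)=(R_g,\ \Psi/c,\ B_1/c,\ \ldots,\ B_b/c).
\end{align*}

\section{Estimation when the background is unknown}
\label{section:Estimation}
\subsection{An algorithm to estimate $s$}

For any matrix $P$ that does not depend on $z$ and satisfies $\tr(\Psi P)=1$, the estimating function $n^{-1}X^\T P(y-sX)$ has mean $0$, expected slope $-1$ and variance $n^{-2}\|A^\T Pm\|^2$. None of this requires a model for $m$. The variance can be estimated from residuals, so $P$ can be chosen to minimize it. I call the resulting procedure PAWS (\textbf{p}olynomial \textbf{a}daptive \textbf{w}eighting of \textbf{s}amples).

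\begin{algorithm}[PAWS]
\label{algorithm:PAWS}
Let $\eta=n^{-1/9}$ and $P_\theta=\sum_{|w|\leq\log n}(2q)^{-|w|/2}\theta_wD_w$. Let $\clip$ truncate each entry of a vector to $[-n^{1/3},n^{1/3}]$.
\begin{enumerate}[label=(\alph*)]
\item Set $\tilde s=X^\T y/\max(\|X\|^2,n/2)$ and $r=y-\tilde sX$.
\item Compute\label{step:weights}
\begin{align}
\label{equation:Program}
\hat\theta=\argmin_{\theta:\ \tr(\Psi P_\theta)=1}\ \{n^{-1}\|A^\T P_\theta r\|^2+\eta\|\theta\|^2\}.
\end{align}
\item Set $\hat u=\clip(A^\T P_{\hat\theta}r)$, and return $\hat s=\tilde s+n^{-1}z^\T\hat u$ and $\hat\sigma^2=n^{-1}\|\hat u\|^2+\eta$.
\end{enumerate}
\end{algorithm}

\begin{remark}
Step \ref{step:weights} is a linear system in at most $qn^{\log q}$ unknowns. The results are unchanged if $\log n$ is replaced by any smaller sequence that diverges.
\end{remark}

\subsection{Intuition regarding Algorithm \ref{algorithm:PAWS}}

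Regressing out factors takes $P$ proportional to a projection, and generalized least squares takes it proportional to an inverse covariance. Algorithm~\ref{algorithm:PAWS} lets each gene choose among these and their products. The products are needed because the kernels do not commute. Leaving gene $g$ out of $G_g$ keeps the kernels independent of $z$. The resolvent stays bounded however strong the factors are, and clipping prevents a few samples from spoiling the normal approximation.

Let $1/J(x)$ be the minimum in \eqref{equation:Program} when $r$ is replaced by $x$. Equivalently,
\begin{align*}
J(x)=\max_\theta\ \{2\tr(\Psi P_\theta)-n^{-1}\|A^\T P_\theta x\|^2-\eta\|\theta\|^2\}.
\end{align*}
I show below that $nJ(m)$ acts as an effective sample size. If $P$ is a polynomial whose degree and coefficients are bounded by $k\leq\log n$, then
\begin{align}
\label{equation:Compare}
J(x)\geq2\tr(\Psi P)-n^{-1}\|A^\T Px\|^2-c_k\eta,\qquad
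\frac1{J(x)}\leq\frac{n^{-1}\|A^\T Px\|^2+c_k\eta}{\{\tr(\Psi P)\}^2},
\end{align}
where $c_k$ depends only on $k$ and $q$. The coefficients may depend on $n$ and $M$.

\section{Defining the information available for a gene}
\label{section:Information}

Consider a sequence of backgrounds along which the limits
\begin{align}
\label{equation:Limits}
\tau(P)=\lim\tr(P),\qquad\varphi(P)=\lim n^{-1}m^\T Pm
\end{align}
exist and are finite for every polynomial $P$. Every sequence with $\|m\|^2=O(n)$ has such a subsequence, since there are countably many words. I define the \emph{information} for gene $g$ as
\begin{align}
\label{equation:Information}
\I=\sup_P\ \{2\tau(\Psi P)-\varphi(P^\T\Psi P)\}\in(0,\infty].
\end{align}

If the kernels commute, $\tau$ and $\varphi$ are measures on their joint spectrum, and $\varphi$ is the sum of a part with a density $W$ relative to $\tau$ and a singular part. Section~\ref{section:supp:Decomposition} constructs the same decomposition without commutativity:
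\begin{align*}
\varphi(P)=\tau(WP)+\varphi_{\mathrm{sing}}(P).
\end{align*}
Here $W$ is a positive operator, and $\varphi_{\mathrm{sing}}$ is carried by a projection of trace zero. I write $\tau(\Psi W^{-1})$ for the limit of $\tau(\Psi W_k^{-1})$ as $k\to\infty$, where $W_k=\min(W,k)+k^{-1}$.

A lower bound needs a set of backgrounds, since an estimator can be tailored to any single one. I hold the other genes fixed and replace $m$ by a vector in
\begin{align*}
\N_n(\epsilon)=\{x\in\R^n:\ |x^\T D_wx-m^\T D_wm|\leq\epsilon n\text{ whenever }|w|\leq1/\epsilon\}.
\end{align*}
For example, if $\Psi=B_1=I_n$ and $b=1$, these vectors spread their variance along the scree plot of the other genes in nearly the same way as $m$. The local risk of an estimator $\check s$ is
\begin{align*}
\mathcal R_{n,\epsilon}(\check s)=\sup_{x\in\N_n(\epsilon),\ |s|\leq1}n\,\E_{s,x}(\check s-s)^2,
\end{align*}
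where the subscripts indicate that $y=sX+x$.

\section{Theoretical guarantees}
\subsection{Assumptions}

\begin{assumption}
\label{assumption:Design}
The entries of $z$ are independent with mean $0$ and variance $1$, and $\E\exp(tz_i)\leq\exp(ct^2)$ for all $t$. Further, $d\leq cn$, $\tr\Psi=1$, $\|\Psi\|\leq c$, $|s|\leq c$, $b\leq c$, and each $B_j$ is symmetric with $\|B_j\|\leq c$.
\end{assumption}

\begin{assumption}
\label{assumption:Limits}
The limits in \eqref{equation:Limits} exist and are finite.
\end{assumption}

Neither assumption restricts $p$, and neither says that $B_1,\ldots,B_b$ describe the dependence in $M$. A poor choice of these matrices can cost efficiency but not validity.

\subsection{The accuracy of the estimator from Algorithm \ref{algorithm:PAWS}}

\begin{theorem}
\label{theorem:Valid}
Suppose Assumption~\ref{assumption:Design} holds, and let $\nu=1+n^{-1/2}\|m\|$. There is a non-random $u\in\R^d$ with $\|u\|_\infty\leq n^{1/3}$ and $\sigma^2:=n^{-1}\|u\|^2\leq1/J(m)$ for which the following hold.
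\begin{enumerate}[label=(\alph*)]
\item For every $k\geq2$ and a constant $\cc$ that depends only on $c$ and $k$,
\begin{align*}
\{\E|n^{1/2}(\hat s-s)-n^{-1/2}z^\T u|^k\}^{1/k}\leq\cc\,\nu^{\cc}\,n^{-1/6}(\log n)^{1/2}.
\end{align*}
In particular, $n\E(\hat s-s)^2\leq1/J(m)+\cc\,\nu^{\cc}n^{-1/7}$.\label{item:Valid:risk}
\item Fix $c'>1$. Uniformly over all $M$ with $\nu\leq c'$, all $t\in[1/c',c'(\log n)^{1/2}]$ and both signs,
\begin{align*}
\Prob\{\pm n^{1/2}(\hat s-s)>t\hat\sigma\}\leq\{1+o(1)\}\bar\Phi(t).
\end{align*}
If also $\sigma$ is bounded away from $0$, then $n^{1/2}(\hat s-s)/\hat\sigma$ converges in distribution to $N(0,1)$.\label{item:Valid:tail}
\end{enumerate}
\end{theorem}

\begin{remark}
The range of $t$ covers Bonferroni thresholds for polynomially many tests. Taking $P=I_n$ in \eqref{equation:Compare} shows that the asymptotic variance never exceeds that of ordinary least squares.
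\end{remark}

\subsection{The limit of denoising}

I now show that no procedure improves on Algorithm~\ref{algorithm:PAWS} uniformly over a neighborhood of any background. The competing estimators and tests are arbitrary. They may use the individual rows of $Y$, and they may know the center $m$ of the neighborhood.

\begin{theorem}
\label{theorem:Minimax}
Suppose Assumptions~\ref{assumption:Design} and \ref{assumption:Limits} hold.
\begin{enumerate}[label=(\alph*)]
\item The information is $\I=\tau(\Psi W^{-1})$.\label{item:Minimax:formula}
\item For every $\epsilon>0$, $\liminf_n\inf_{\check s}\mathcal R_{n,\epsilon}(\check s)\geq1/\I$. Algorithm~\ref{algorithm:PAWS} attains this bound:\label{item:Minimax:risk}
\begin{align*}
\lim_{\epsilon\to0}\limsup_n\mathcal R_{n,\epsilon}(\hat s)=1/\I.
\end{align*}
\item Fix $h>0$ and $t>0$, and let $\alpha=\bar\Phi(t)$. If a test of $s=0$ has asymptotic level $\alpha$ uniformly over $\N_n(\epsilon)$, then\label{item:Minimax:power}
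\begin{align*}
\limsup_n\inf_{x\in\N_n(\epsilon)}\Prob_{hn^{-1/2},x}(\text{reject})\leq\bar\Phi(t-h\I^{1/2}).
\end{align*}
The test that rejects when $n^{1/2}\hat s>t\hat\sigma$ has that level, and its limiting worst-case power tends to the right side as $\epsilon\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part \ref{item:Minimax:formula} parallels Kolmogorov's formula for the interpolation error of a stationary sequence \cite{Kolmogorov}. That error is the harmonic mean of the spectral density and ignores the singular part of the spectrum.
\end{remark}

\begin{remark}
The proofs of Theorems~\ref{theorem:Valid} and \ref{theorem:Minimax} use only that the kernels are symmetric contractions that include $\Psi/c$ and do not depend on $y$ or $z$. One may add a bounded number of others, such as the projection onto factors estimated from the other genes by any method.
\end{remark}

Theorem~\ref{theorem:Minimax} answers questions \ref{goal:limit} and \ref{goal:attain}. Variation that the kernels can confine to a vanishing fraction of the $n$ directions is singular, and it costs nothing even if it makes up most of the gene's variance. All other variation enters through a harmonic mean. The number of factors plays no role.

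\subsection{The information averaged over genes}

Let $G=p^{-1}M^\T M$ and $R=(I_n+G)^{-1}$. In this subsection, polynomials are evaluated with $R$ in place of $R_g$. This does not affect $\tau$, because $R-R_g$ has rank at most one. Let $J_g$ be the value of $J(m)$ for gene $g$, so that Theorem~\ref{theorem:Valid} applies with $J_g$ when an effect $sX$ is added to row $g$ of $M$.

\begin{assumption}
\label{assumption:Gram}
$n/p\to\kappa\in[0,\infty)$, $\tr G\leq c$, and $\tau(P)=\lim\tr(P)$ exists for every polynomial $P$.
\end{assumption}

Let $\mathcal P_0$ be the span of the words that end in $R$. A sum over $P=P_1RP_2$ runs over the occurrences of $R$ in a word, and is extended linearly to polynomials. Define
\begin{align}
\label{equation:Free}
\F=\sup_{P\in\mathcal P_0}\Big[2\tau(\Psi P)-2\kappa\sum_{P=P_1RP_2}\tau(\Psi P_1R)\,\tau\{(I-R)P_2\}-\tau(\Psi PGP^\T)\Big].
\end{align}
The last term is the trace of a polynomial, since $RGR=R-R^2$. This is the variational form of a rectangular free Fisher information \cite{Voiculescu5,BenaychGeorges}, taken relative to the design matrices and weighted by $\Psi$.

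\begin{theorem}
\label{theorem:Average}
Suppose Assumptions~\ref{assumption:Design} and \ref{assumption:Gram} hold.
\begin{enumerate}[label=(\alph*)]
\item $\liminf_n p^{-1}\sum_{g=1}^pJ_g\geq\F$.\label{item:Average:bound}
\item Replace $M$ by $UM$, where $U$ is uniformly distributed on the $p\times p$ orthogonal group, and fix $g$. Almost surely, Assumption~\ref{assumption:Limits} holds along some subsequence, and $\I=\F$ along every such subsequence.\label{item:Average:exact}
\end{enumerate}
\end{theorem}

Part \ref{item:Average:bound} answers question \ref{goal:predict} with no probabilistic assumption on $M$. The rotation in \ref{item:Average:exact} leaves $G$ unchanged, so for every sequence of Gram matrices there are backgrounds whose local minimax risk is exactly $1/\F$. Conditionally on $G$, this part also covers independent $N(0,\Omega)$ rows with any $\Omega$. When $\Psi=I_n$, a bound can be read from the scree plot.

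\begin{proposition}
\label{proposition:Scree}
Suppose in addition that $\Psi=I_n$, and let $\mu$ be the limiting eigenvalue distribution of $G$. If $\kappa=0$, then $\F\geq\int x^{-1}d\mu(x)$. If $\kappa>0$ and $\mu=(1-1/\kappa)_+\delta_0+\rho(x)dx$, then
\begin{align}
\label{equation:Scree}
\F\geq\int_0^\infty\Big\{(1-\kappa)^2\frac{\rho(x)}x+\frac{4\pi^2\kappa^2}3x\rho(x)^3\Big\}dx,
\end{align}
provided the integral is finite. Both are equalities if $b=1$ and $B_1=I_n$.
\end{proposition}

\begin{remark}
The integral in \eqref{equation:Scree} is known. Up to normalization, it appears in the error formula for denoising a rotationally invariant matrix in Gaussian noise \cite{Pourkamali}. Here it bounds the average information about a genetic effect for every matrix with the given scree plot.
\end{remark}

\subsection{Denoising in the factor model}
\label{subsection:Factor}

I lastly specialize to the model of \cite{McKennan}. Expectations now include the randomness in $M$. Let $\ell_h$ be row $h$ of $L$, and define
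\begin{align*}
\Sigma_g=p^{-1}\sum_{h\neq g}C\ell_h\ell_h^\T C^\T,\qquad\Xi=\E(C\ell_g\ell_g^\T C^\T),\qquad\pi_g=\tr\{(I_n+\Sigma_g)^{-1}\Xi\}.
\end{align*}
The number $\pi_g$ is a ridge leverage score for gene $g$.

\begin{assumption}
\label{assumption:Factor}
$M=LC^\T+E$ is independent of $z$, $K\leq n$ is arbitrary, and $p\geq n/c$.
\begin{enumerate}[label=(\alph*)]
\item The rows of $E$ are independent with mean $0$ and covariances $V_h=\sum_jv_{h,j}B_j\succeq c^{-1}I_n$, where $|v_{h,j}|\leq c$ and $\E\exp(t^\T E_{h*})\leq\exp(c\|t\|^2)$ for all $t$.
\item The matrix $C$ and the $\ell_h$ for $h\neq g$ are non-random, with $\|C\ell_h\|^2\leq cn$.
\item Either $\ell_g$ is non-random with $\|C\ell_g\|^2\leq cn$ (fixed loadings), or it is independent of $E$ and $C\ell_g\sim N(0,\omega\Sigma_g)$ for some $\omega\in[c^{-1},c]$ (Gaussian loadings).
\end{enumerate}
\end{assumption}

The strengths $\lambda_1\geq\cdots\geq\lambda_K$ are the non-zero eigenvalues of $\Sigma=p^{-1}CL^\T LC^\T$ for fixed loadings, and of $\Sigma_g$ for Gaussian loadings.

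\begin{theorem}
\label{theorem:Factor}
Suppose Assumptions~\ref{assumption:Design} and \ref{assumption:Factor} hold.
\begin{enumerate}[label=(\alph*)]
\item Suppose $\pi_g\to0$. Alternatively, suppose the loadings are fixed, $K=o(n)$, $\lambda_K\geq c^{-1}$ and $n/(p\lambda_K)\to0$. Then\label{item:Factor:free}
\begin{align*}
n\E(\hat s-s)^2\leq1/\tr(\Psi V_g^{-1})+o(1).
\end{align*}
\item If the loadings are Gaussian and $n/p\to0$, then\label{item:Factor:many}
\begin{align*}
n\E(\hat s-s)^2\leq1/\tr\{\Psi(\omega\Sigma_g+V_g)^{-1}\}+o(1).
\end{align*}
\item If the loadings and $E_{g*}$ are Gaussian, then every estimator, even one that knows $C$, $\Sigma_g$, $\omega$ and $V_g$, satisfies\label{item:Factor:lower}
\begin{align*}
\sup_{|s|\leq1}n\E(\check s-s)^2\geq1/\tr\{\Psi(\omega\Sigma_g+V_g)^{-1}\}-o(1).
\end{align*}
\end{enumerate}
The bounds in \ref{item:Factor:free} and \ref{item:Factor:many} are uniform in $|s|\leq c$.
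\end{theorem}

\begin{remark}
\label{remark:Leverage}
The bound in \ref{item:Factor:free} is the asymptotic variance of generalized least squares with $V_g$ known and no factors. For fixed loadings, $p^{-1}\sum_g\pi_g\leq(1+c^2)n^{-1}\sum_r\min(\lambda_r,1)$. If the right side vanishes, \ref{item:Factor:free} applies to all but $o(p)$ genes, with no lower bound on any strength.
\end{remark}

\begin{remark}
Relative to Theorem 5 of \cite{McKennan}, part \ref{item:Factor:free} lets $K$ grow and be unknown, and replaces $n^{3/2}/(p\lambda_K)\to0$ by $n/(p\lambda_K)\to0$. That theorem allows a vector of effects and some dependence between the rows of $E$, which Theorem~\ref{theorem:Factor} does not.
\end{remark}

\begin{corollary}
\label{corollary:Removal}
Suppose the conditions of Theorem~\ref{theorem:Factor}\ref{item:Factor:lower} hold.
\begin{enumerate}[label=(\alph*)]
\item If $\Psi\succeq c^{-1}I_n$, some estimator attains the bound in Theorem~\ref{theorem:Factor}\ref{item:Factor:free} uniformly in $|s|\leq1$ if and only if $\sum_r\min(\lambda_r,1)=o(n)$.\label{item:Removal:iff}
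\item Let $\Psi=V_g=I_n$, $\omega=1$, $n/p\to0$, and let $\Sigma_g$ have eigenvalues $Ti/n$ for $i=1,\ldots,n$ and a constant $T>0$. Then $n\E(\hat s-s)^2\leq T/\log(1+T)+o(1)$. For any non-zero orthogonal projection $\Pi$ chosen independently of $(y,z)$, the estimator $X^\T\Pi y/X^\T\Pi X$ has variance at least $n^{-1}\{1+T/2-o_P(1)\}$ given $(z,\Pi)$.\label{item:Removal:loss}
\end{enumerate}
\end{corollary}

In \ref{item:Removal:loss}, $1+T/2$ is the asymptotic variance without denoising. Regressing out factors therefore gains nothing there, even if $C$ is known and their number is chosen optimally. Algorithm~\ref{algorithm:PAWS} multiplies the effective sample size by more than $\frac12\log(1+T)$.

\section{Discussion}

When the genotype is independent of the background, denoising does not require recovering the factors. The attainable precision is set by the absolutely continuous part of the gene's background relative to the design and the other genes, and one quadratic program reaches it. Factor analysis remains necessary for interpreting the sources of variation.

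The results have limits. They do not cover population stratification or unknown effects of the locus on the control genes, and they treat one scalar effect. The lower bound is for one gene at a time, over neighborhoods defined by quadratic forms, so it does not rule out gains from further assumptions such as sparse loadings or non-Gaussian noise. For the same reason, when $n/p\to\kappa>0$ and the samples are dependent, I have not shown that knowledge of a Gaussian factor model is useless. Finally, the remainders vanish slowly. The tuning sequences were chosen for the proofs, and I have not studied performance in small samples.

\newpage
\setcounter{equation}{0}
\setcounter{section}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}
{\Large Supplementary material for ``Locally minimax denoising of high dimensional biological data with dependent observations''}
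\end{center}

\section{Standard results used in the proofs}

\begin{enumerate}[label=(F\arabic*)]
\item \emph{Hanson--Wright inequality} \cite{Vershynin}. If $z$ has independent, centered, uniformly sub-Gaussian entries, then $\Prob(|z^\T Fz-\E z^\T Fz|>t)\leq2\exp\{-\cc^{-1}\min(t^2/\|F\|_F^2,t/\|F\|)\}$, where $\|F\|_F$ is the Frobenius norm.\label{fact:HW}
\item \emph{Cram\'er's theorem} \cite{Saulis}. Let $\xi_i$ be independent and centered, with $\sum_i\E\xi_i^2=1$ and $|\E\xi_i^k|\leq k!\,\delta^{k-2}\E\xi_i^2$ for all $k\geq3$. As $\delta\to0$, $\Prob(\sum_i\xi_i>t)/\bar\Phi(t)\to1$ uniformly for $0\leq t=o(\delta^{-1/3})$.\label{fact:Cramer}
\item \emph{The van Trees inequality} \cite{GillLevit}. Suppose $y\mid z\sim N(sX+m_0,\Omega)$ and $s$ has prior density $\cos^2(\pi s/2)$ on $[-1,1]$. Then every estimator has Bayes mean squared error at least $\{\Tr(\Psi\Omega^{-1})+\pi^2\}^{-1}$.\label{fact:vanTrees}
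\item \emph{Von Neumann algebras} \cite{Takesaki,Segal}. The support $e$ of a finite normal trace $\tau$ on a von Neumann algebra $\mathcal M$ is central. Every normal positive functional on $e\mathcal M$ equals $\tau(W\,\cdot)$ for a unique positive $W\in L^1(e\mathcal M,\tau)$. By Kaplansky's theorem, the self-adjoint contractions of a strongly dense $*$-subalgebra are strongly dense among those of $\mathcal M$.\label{fact:vN}
\item \emph{Hilbert transform} \cite{Voiculescu1,Voiculescu5}. For $0\leq\varrho\in L^1\cap L^3$, let $H\varrho(t)=\mathrm{p.v.}\int\varrho(t')(t-t')^{-1}dt'$. Then $H\varrho\in L^3$ and $\int(H\varrho)^2\varrho=(\pi^2/3)\int\varrho^3$. If $F$ and $F'$ are bounded, then $\iint\frac{F(t)-F(t')}{t-t'}\varrho(t)\varrho(t')\,dt\,dt'=2\int F\,(H\varrho)\,\varrho$.\label{fact:Hilbert}
\end{enumerate}

\section{Proof of Theorem \ref{theorem:Valid}}

Let $a_w=(2q)^{-|w|/2}$. Then $\sum_wa_w^2\leq2$ and $\|P_\theta\|\leq2^{1/2}\|\theta\|$. Let $\beta_w=a_w\tr(\Psi D_w)$, let $\Gamma(x)$ have columns $n^{-1/2}a_wA^\T D_wx$, and set $Q(x)=\Gamma(x)^\T\Gamma(x)+\eta I$. The map $\Gamma$ is linear, with $\|\Gamma(x)\|\leq(2c/n)^{1/2}\|x\|$.

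Program \eqref{equation:Program} minimizes $\theta^\T Q(r)\theta$ subject to $\beta^\T\theta=1$. Let $\theta$ now denote the solution with $m$ in place of $r$. Put $v=A^\T P_\theta m$, $\hat v=A^\T P_{\hat\theta}r$ and $u=\clip(v)$. Since the identity matrix is feasible,
\begin{align}
\label{equation:supp:Feasible}
n^{-1}\|v\|^2+\eta\|\theta\|^2=1/J(m)\leq cn^{-1}\|m\|^2+\eta,
\end{align}
and the same holds for $(\hat v,\hat\theta,r)$. This gives the stated bounds on $u$.

\begin{proof}[Proof of \ref{item:Valid:risk}]
Write $Z\lesssim a$ if $(\E|Z|^k)^{1/k}\leq\cc\nu^{\cc}a$ for every $k\geq2$, where $\cc$ depends on $c$ and $k$. By H\"older's inequality, such bounds may be multiplied.

Let $\delta=\tilde s-s$, so that $r=m-\delta X$ and
\begin{align*}
|\delta|\leq2n^{-1}|X^\T m|+c\,\mathbf 1(\|X\|^2<n/2).
\end{align*}
Sub-Gaussianity and \ref{fact:HW} give $\delta\lesssim n^{-1/2}$ and $\|X\|\lesssim n^{1/2}$. Hence $\|Q(r)-Q(m)\|\lesssim n^{-1/2}$. By \eqref{equation:supp:Feasible}, $\|\theta\|,\|\hat\theta\|\lesssim\eta^{-1/2}$ and $\|v\|,\|\hat v\|\lesssim n^{1/2}$.

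Both $Q(r)\hat\theta$ and $Q(m)\theta$ are multiples of $\beta$, which is orthogonal to $\hat\theta-\theta$. Therefore
\begin{align*}
\eta\|\hat\theta-\theta\|^2\leq(\hat\theta-\theta)^\T Q(r)(\hat\theta-\theta)=(\hat\theta-\theta)^\T\{Q(m)-Q(r)\}\theta,
\end{align*}
and $\|\hat\theta-\theta\|\lesssim n^{-1/2}\eta^{-3/2}=n^{-1/3}$. It follows that
\begin{align*}
\Delta:=\hat v-v=A^\T P_{\hat\theta-\theta}m-\delta A^\T P_{\hat\theta}X
\end{align*}
satisfies $\|\Delta\|\lesssim n^{1/6}$. Let $\hat\beta_w=a_wn^{-1}X^\T D_wX$. Using $\beta^\T\hat\theta=1$,
\begin{align*}
n^{1/2}(\hat s-s)-n^{-1/2}z^\T u={}&z^\T\Gamma(m)(\hat\theta-\theta)+n^{1/2}\delta\,(\beta-\hat\beta)^\T\hat\theta\\
&+n^{-1/2}z^\T\{\clip(\hat v)-\clip(v)-\Delta\}.
\end{align*}
Entry $w$ of $\Gamma(m)^\T z$ is $\lesssim a_w$, and $\hat\beta_w-\beta_w\lesssim a_wn^{-1/2}$ by \ref{fact:HW}, both uniformly in $w$. Minkowski's inequality then gives $\|\Gamma(m)^\T z\|\lesssim1$ and $\|\hat\beta-\beta\|\lesssim n^{-1/2}$. The first two terms are thus $\lesssim n^{-1/3}$.

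The scalar map $x\mapsto\clip(x)-x$ is $1$-Lipschitz and vanishes on $[-n^{1/3},n^{1/3}]$. So the vector in braces has norm at most $\|\Delta\|$ and at most $n^{-2/3}(\|v\|^2+\|\hat v\|^2)\lesssim n^{1/3}$ non-zero entries. Since $\|z\|_\infty\lesssim(\log n)^{1/2}$, the Cauchy--Schwarz inequality shows that the third term is $\lesssim n^{-1/2}(\log n)^{1/2}n^{1/6}n^{1/6}$. This proves the expansion. The risk bound follows because $n^{-1/2}z^\T u$ has second moment $\sigma^2\leq1/J(m)\leq\cc\nu^2$.
\end{proof}

\begin{proof}[Proof of \ref{item:Valid:tail}]
Let $\bar\sigma^2=\sigma^2+\eta$. Then $\bar\sigma\geq n^{-1/18}$ and $|\hat\sigma-\bar\sigma|\leq n^{-1/2}\|\Delta\|\lesssim n^{-1/3}$. In the stated range, $\bar\Phi(t)$ is at least a fixed negative power of $n$. Apply Markov's inequality with $k$ large. Outside an event of probability $o\{\bar\Phi(t)\}$, the remainder in \ref{item:Valid:risk} and $|\hat\sigma-\bar\sigma|$ are both at most $n^{-1/10}\bar\sigma$.

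It therefore suffices to bound $\Prob(\pm a^\T z>t')$, where $a=n^{-1/2}u/\bar\sigma$ and $t'=t-(1+t)n^{-1/10}$. Here $\|a\|\leq1$, $\|a\|_\infty\leq n^{-1/9}$ and $\bar\Phi(t')/\bar\Phi(t)\to1$. Choose a constant $a_0>0$ such that $\exp\{-x^2/(4ca_0^2)\}\leq\bar\Phi(x)$ for all $x\geq1/(2c')$. If $\|a\|\leq a_0$, the sub-Gaussian tail bound gives the claim. Otherwise, \ref{fact:Cramer} applies to $\pm a_iz_i/\|a\|$ with $\delta=O(n^{-1/9})$, and the probability is $\{1+o(1)\}\bar\Phi(t'/\|a\|)\leq\{1+o(1)\}\bar\Phi(t')$. The last assertion follows from Lindeberg's theorem, since then $\|a\|\to1$.
\end{proof}

\section{Decomposing the background of a gene}
\label{section:supp:Decomposition}

Suppose Assumptions~\ref{assumption:Design} and \ref{assumption:Limits} hold. Extend $\tau$ and $\varphi$ linearly to polynomials with complex coefficients. They are positive functionals, and $\tau$ is tracial. In the direct sum of their GNS representations, the letters act as self-adjoint contractions, and $\Psi$ and $R_g$ act as positive operators, because the corresponding matrix inequalities pass to the limit.

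Let $\mathcal M$ be the von Neumann algebra that the letters generate. Both functionals are given by vectors, so they extend to normal positive functionals on $\mathcal M$. The extension of $\tau$ is tracial by separate weak continuity of multiplication. Let $e$ be its support. By \ref{fact:vN},
\begin{align}
\label{equation:supp:Lebesgue}
\varphi(a)=\tau(Wa)+\varphi\{(1-e)a\},\qquad a\in\mathcal M,
\end{align}
where $W\geq0$, $\tau(W)<\infty$, and $W$ is set to zero on $1-e$. This is the decomposition used in Section~\ref{section:Information}.

Conjugating the coefficients of polynomials induces an antiunitary involution $\iota$ of the Hilbert space, since $\tau$ and $\varphi$ are real on real polynomials. The map $a\mapsto\iota a\iota$ is a conjugate-linear automorphism of $\mathcal M$ that conjugates the values of $\tau$ and $\varphi$. By uniqueness, it fixes $e$ and $W$. Call its fixed points real. Kaplansky's theorem, followed by averaging $a$ with $\iota a\iota$, gives the following approximation property.
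\begin{quote}
(A) A real self-adjoint element of $\mathcal M$ with spectrum in a compact interval is the strong limit of real symmetric polynomials whose spectra in $\mathcal M$ lie in that interval.
\end{quote}
Let $\Lambda(a)=2\operatorname{Re}\tau(\Psi a)-\varphi(a^*\Psi a)$. This functional is strongly continuous, and $\I$ is its supremum over real polynomials.

\begin{lemma}
\label{lemma:supp:Formula}
$\I=\lim_k\tau(\Psi W_k^{-1})=\lim_k\Lambda(eW_k^{-1})$.
\end{lemma}

\begin{proof}
By (A), $\I\geq\Lambda(eW_k^{-1})$. For $x\geq0$ and $x_k=\min(x,k)+k^{-1}$, one has $x/x_k^2\leq1/x_k+x/k^2$. Hence, by \eqref{equation:supp:Lebesgue},
\begin{align*}
\Lambda(eW_k^{-1})=2\tau(\Psi W_k^{-1})-\tau(\Psi W_k^{-1}WW_k^{-1})\geq\tau(\Psi W_k^{-1})-ck^{-2}\tau(W).
\end{align*}
Conversely, let $P$ be a real polynomial. Expanding the squared $L^2(\tau)$ norm of $\Psi^{1/2}(PW_k^{1/2}-W_k^{-1/2})$ gives
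\begin{align*}
2\tau(\Psi P)&\leq\tau(\Psi W_k^{-1})+\tau(W_kP^*\Psi P)\\
&\leq\tau(\Psi W_k^{-1})+\varphi(P^*\Psi P)+k^{-1}\tau(P^*\Psi P).
\end{align*}
Thus $\I\leq\liminf_k\tau(\Psi W_k^{-1})$. The three inequalities prove the claim, also when $\I=\infty$.
\end{proof}

The next lemma replaces the absolutely continuous part of $m$ by Gaussian noise while keeping its singular part.

\begin{lemma}
\label{lemma:supp:Gaussian}
Suppose $\I<\infty$, and fix $\epsilon,\epsilon'>0$. There are non-random $m_0\in\R^n$ and symmetric $\Omega\in\R^{n\times n}$, with eigenvalues in a fixed compact subset of $(0,\infty)$, such that:
\begin{enumerate}[label=(\roman*)]
\item $\tr(\Psi\Omega^{-1})$ converges to a limit $\I'\leq\I+\epsilon'$;
\item if $x\sim N(m_0,\Omega)$, then $\Prob\{x\notin\N_n(\epsilon)\}\leq\cc\exp(-n/\cc)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w$ range over the finitely many words with $|w|\leq1/\epsilon$. Since $W_k\to W$ in $L^1(\tau)$, Lemma~\ref{lemma:supp:Formula} gives a $k$ with
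\begin{align*}
\tau(\Psi W_k^{-1})<\I+\epsilon',\qquad|\tau(W_kD_w)-\tau(WD_w)|<\epsilon/4.
\end{align*}
By (A), there are real symmetric polynomials $F_j\to W_k$ and $H_j\to1-e$ strongly, where $F_j$ has spectrum in $[k^{-1},k+k^{-1}]$. Then $F_j^{-1}\to W_k^{-1}$ strongly, because $F_j^{-1}-W_k^{-1}=F_j^{-1}(W_k-F_j)W_k^{-1}$. Also $\varphi(H_jD_wH_j)\to\varphi\{(1-e)D_w\}$, because $e$ is central. By \eqref{equation:supp:Lebesgue}, some pair $(F,H)=(F_j,H_j)$ satisfies
\begin{align*}
\tau(\Psi F^{-1})<\I+\epsilon',\qquad|\varphi(HD_wH)+\tau(FD_w)-\varphi(D_w)|<\epsilon/2.
\end{align*}

Now evaluate $F$ and $H$ at the $n\times n$ kernels. Set $m_0=Hm$ and $\Omega=f(F)$, where $f$ truncates to $[k^{-1},k+k^{-1}]$. The norm of the matrix $F$ is bounded in $n$, and $f(F)=F$ in $\mathcal M$. Approximating $f$ and $1/f$ uniformly by polynomials shows that $\tr(\Omega D_w)\to\tau(FD_w)$ and $\tr(\Psi\Omega^{-1})\to\tau(\Psi F^{-1})$. This proves (i).

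It also shows that $n^{-1}\E(x^\T D_wx)\to\varphi(HD_wH)+\tau(FD_w)$, which is within $\epsilon/2$ of $\lim n^{-1}m^\T D_wm$. Since $\|m_0\|^2=O(n)$ and $\|\Omega\|=O(1)$, \ref{fact:HW} and the Gaussian tail bound show that $n^{-1}x^\T D_wx$ is within $\epsilon/4$ of its mean, except with exponentially small probability. This proves (ii).
\end{proof}

\section{Proof of Theorem \ref{theorem:Minimax}}

Part \ref{item:Minimax:formula} is Lemma~\ref{lemma:supp:Formula}.

\begin{proof}[Proof of attainment in \ref{item:Minimax:risk} and \ref{item:Minimax:power}]
The empty word shows that $n^{-1}\|x\|^2$ is bounded on $\N_n(\epsilon)$. Fix a polynomial $P$, and take $\epsilon$ with $1/\epsilon\geq2\deg(P)+1$. By \eqref{equation:Compare}, $J(x)\geq\Lambda(P)-c_P\epsilon-o(1)$ uniformly on $\N_n(\epsilon)$, where $c_P$ does not depend on $\epsilon$ or $n$. Hence
\begin{align}
\label{equation:supp:Jlower}
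\lim_{\epsilon\to0}\liminf_n\inf_{x\in\N_n(\epsilon)}J(x)\geq\I.
\end{align}
Theorem~\ref{theorem:Valid}\ref{item:Valid:risk} now bounds the limiting risk by $1/\I$, and Theorem~\ref{theorem:Valid}\ref{item:Valid:tail} gives the level of the test.

For the power, take any sequence $x\in\N_n(\epsilon)$ and a subsequence along which $\sigma\to\sigma_\infty$. Under $s=hn^{-1/2}$, Theorem~\ref{theorem:Valid} and its proof show that $n^{1/2}\hat s\to N(h,\sigma_\infty^2)$ in distribution and $\hat\sigma\to\sigma_\infty$ in probability. The power tends to $\bar\Phi(t-h/\sigma_\infty)$, which is $1$ if $\sigma_\infty=0$. Since $\sigma^2\leq1/J(x)$, \eqref{equation:supp:Jlower} gives the claim.
\end{proof}

\begin{proof}[Proof of the bounds for arbitrary procedures]
There is nothing to prove if $\I=\infty$. Otherwise, draw $x$ from the distribution in Lemma~\ref{lemma:supp:Gaussian}, independently of $z$. Then $y\mid z\sim N(sX+m_0,\Omega)$, and the other rows of $Y$ are constants.

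An estimator may be assumed to take values in $[-1,1]$. By \ref{fact:vanTrees},
\begin{align*}
\mathcal R_{n,\epsilon}(\check s)+4n\Prob\{x\notin\N_n(\epsilon)\}\geq\{\tr(\Psi\Omega^{-1})+\pi^2/n\}^{-1}.
\end{align*}
Let $n\to\infty$ and then $\epsilon'\to0$. This proves \ref{item:Minimax:risk}.

A test with asymptotic level $\alpha$ on $\N_n(\epsilon)$ also has that level in the Gaussian model. There, the log likelihood ratio of $s=hn^{-1/2}$ against $s=0$ is, given $z$, normal with variance $v_n=h^2n^{-1}X^\T\Omega^{-1}X$. Its mean is $-v_n/2$ under the null and $v_n/2$ under the alternative. By \ref{fact:HW}, $v_n\to h^2\I'$ in probability. The Neyman--Pearson lemma bounds the limiting power by $\bar\Phi\{t-h(\I')^{1/2}\}$. The smallest power over $\N_n(\epsilon)$ is at most the power in the Gaussian model plus $o(1)$. Letting $\epsilon'\to0$ proves \ref{item:Minimax:power}.
\end{proof}

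\section{Proofs of Theorem \ref{theorem:Average} and Proposition \ref{proposition:Scree}}

I write $P[R]$ and $P[R_g]$ to show which resolvent is substituted in $P$. I also use the polynomials $\chi_k(x)=1-(1-x)^k$, which satisfy
\begin{align}
\label{equation:supp:Chi}
0\leq\chi_k(x)\leq\min(1,kx)\ \text{ on }[0,1],\qquad1-\chi_k\{(1+x)^{-1}\}\leq x/k\ \text{ on }[0,\infty).
\end{align}
The first lemma shows that a weighting computed from all genes acts on each gene as a weighting computed without it.

\begin{lemma}
\label{lemma:supp:LOO}
For $P\in\mathcal P_0$ and $m=M_{g*}$, define
\begin{align*}
T_gP=P-\sum_{P=P_1RP_2}\alpha_g(P_2)\,P_1R,\qquad\alpha_g(P_2)=p^{-1}m^\T R\,P_2[R]\,m.
\end{align*}
Then $P[R]m=(T_gP)[R_g]m$, and $|\alpha_g(P_2)|\leq1$ for every word $P_2$ in the sum.
\end{lemma}

\begin{proof}
Replacing one occurrence of the resolvent at a time gives
\begin{align*}
P[R]-P[R_g]=\sum_{P=P_1RP_2}P_1[R_g]\,(R-R_g)\,P_2[R].
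\end{align*}
Substitute $R-R_g=-p^{-1}R_gmm^\T R$ and multiply by $m$ to get the identity. Each word $P_2$ is empty or ends in $R$, so $|\alpha_g(P_2)|\leq p^{-1}m^\T Rm$. By the Sherman--Morrison formula,
\begin{align}
\label{equation:supp:SM}
1-p^{-1}m^\T Rm=(1+p^{-1}m^\T R_gm)^{-1}\geq(1+p^{-1}\|m\|^2)^{-1}>0,
\end{align}
which gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:Average}\ref{item:Average:bound}]
Fix $P\in\mathcal P_0$. The polynomials $T_gP$ have uniformly bounded degree and coefficients. Apply \eqref{equation:Compare} to $T_gP$, and note that replacing $R_g$ by $R$ changes a normalized trace by $O(1/n)$. Uniformly in $g$,
\begin{align*}
J_g\geq2\tr(\Psi P)-2\sum_{P=P_1RP_2}\alpha_g(P_2)\tr(\Psi P_1R)-n^{-1}\|A^\T PM_{g*}\|^2-O(\eta),
\end{align*}
where all polynomials are evaluated at $R$. Since $GR=I_n-R$, the average of $\alpha_g(P_2)$ over $g$ is $(n/p)\tr\{(I_n-R)P_2\}$. The average of $n^{-1}\|A^\T PM_{g*}\|^2$ is $\tr(\Psi PGP^\T)$. Take the limit and then the supremum over $P$.
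\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:Average}\ref{item:Average:exact}]
Row $g$ of $UM$ can be written as $m=M^\T\xi/\|\xi\|$ with $\xi\sim N(0,I_p)$. Since $n^{-1}\E\|m\|^2=\tr G\leq c$, Fatou's lemma gives $\liminf n^{-1}\|m\|^2<\infty$ almost surely. So Assumption~\ref{assumption:Limits} holds along some subsequence.

Let $F$ be $R$ or a word that begins and ends in $R$. Then $p^{-1}MFM^\T$ has norm at most $1$ and rank at most $n$. By \ref{fact:HW} and the Borel--Cantelli lemma, almost surely
\begin{align*}
n^{-1}m^\T Fm-\tr(FG)\to0\quad\text{for all such }F.
\end{align*}
Work on this event and along a subsequence satisfying Assumption~\ref{assumption:Limits}. Then $\alpha_g(P_2)\to\kappa\tau\{(I-R)P_2\}$, so $T_gP$ converges coefficientwise to a polynomial $TP$. By Lemma~\ref{lemma:supp:LOO},
\begin{align*}
\varphi\{(TP)^\T\Psi\,TP\}=\lim n^{-1}\|A^\T P[R]m\|^2=\tau(\Psi PGP^\T).
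\end{align*}
Thus the bracket in \eqref{equation:Free} equals $\Lambda(TP)$.

The map $T$ sends each word in $\mathcal P_0$ to a multiple of itself plus shorter words in $\mathcal P_0$. The multiple is $\lim(1-p^{-1}m^\T Rm)$, which is positive by \eqref{equation:supp:SM}. Hence $T$ is a bijection of $\mathcal P_0$, and $\F=\sup_{P\in\mathcal P_0}\Lambda(P)\leq\I$.

For the reverse inequality, let $e_0\in\mathcal M$ be the projection onto the kernel of $R$. By \eqref{equation:supp:Chi}, $\tau(e_0)\leq\tau\{1-\chi_j(R)\}\leq c/j$ for all $j$, so $ee_0=0$. For any real polynomial $P$, the polynomials $P\chi_j(R)$ lie in $\mathcal P_0$ and converge strongly to $P(1-e_0)$. Thus $\Lambda\{P(1-e_0)\}\leq\F$. Letting $P\to eW_k^{-1}$ by (A) gives $\Lambda(eW_k^{-1})\leq\F$, and Lemma~\ref{lemma:supp:Formula} gives $\I\leq\F$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{proposition:Scree}]
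Restrict \eqref{equation:Free} to $P=f(G)$, where $f(x)$ is a polynomial in $(1+x)^{-1}$ without constant term. This is no restriction if $b=1$ and $B_1=I_n$. For $f(x)=a^k$, with $a=(1+x)^{-1}$ and $\tilde a=(1+\tilde x)^{-1}$,
\begin{align*}
\frac{xf(x)-\tilde xf(\tilde x)}{x-\tilde x}=f(x)-\sum_{i=1}^ka^i(1-\tilde a)\tilde a^{k-i}.
\end{align*}
So the bracket in \eqref{equation:Free} is $2\mathcal D(f)-\int xf^2d\mu$, where
\begin{align*}
\mathcal D(f)=(1-\kappa)\int f\,d\mu+\kappa\iint\frac{xf(x)-\tilde xf(\tilde x)}{x-\tilde x}\,d\mu(x)d\mu(\tilde x).
\end{align*}
If $\kappa=0$, use $2f-xf^2\leq1/x$ for one inequality. For the other, approximate $f=1/(x+\epsilon)$, for which $2f-xf^2\geq f$, and let $\epsilon\to0$.

Suppose $\kappa>0$. Put $\varrho(t)=|t|\rho(t^2)$ and $F(t)=tf(t^2)$ for $t\in\R$. Then $\int\varrho^3=\int x\rho^3<\infty$, $\int t^{-2}\varrho=\int\rho/x$ and $\int F^2\varrho=\int xf^2d\mu$. The mass $\mu_0=(1-1/\kappa)_+$ satisfies $(1-\kappa)\mu_0+\kappa\mu_0^2=0$ and $1-\kappa+2\kappa\mu_0=|1-\kappa|$. Averaging $\{F(t)-F(t')\}/(t-t')$ over the sign of $t'$ gives the kernel in $\mathcal D(f)$ at $(t^2,t'^2)$. By \ref{fact:Hilbert},
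\begin{align*}
\mathcal D(f)=\int F\zeta\varrho,\qquad\zeta(t)=|1-\kappa|/t+2\kappa H\varrho(t),
\end{align*}
and $\zeta$ is an odd element of $L^2(\varrho)$. The functions $F$ are $t(1+t^2)^{-1}$ times arbitrary polynomials in $(1+t^2)^{-1}$, so they are dense among the odd elements of $L^2(\varrho)$. The supremum is therefore $\int\zeta^2\varrho$.

By \ref{fact:Hilbert}, the two squared terms give the integral in \eqref{equation:Scree}. A cross term occurs only if $\kappa\neq1$, in which case $1/t\in L^2(\varrho)$. Apply \ref{fact:Hilbert} to the real part of $(t-i\epsilon)^{-1}$ and let $\epsilon\to0$. This gives $2\int t^{-1}(H\varrho)\varrho=-(\int t^{-1}\varrho)^2=0$, since $\varrho$ is even.
\end{proof}

\section{Denoising in the factor model}

Let $\Omega=\E(mm^\T)=\Xi+V_g$, so that $\tr\Omega\leq\cc$. All moments of $\nu$ are bounded. Applying Theorem~\ref{theorem:Valid} conditionally on $M$ gives $n\E(\hat s-s)^2\leq\E\{1/J(m)\}+o(1)$, uniformly in $s$. The vector $m$ is independent of $G_g$. By \eqref{equation:Compare}, every polynomial $P$ with non-random coefficients, and with degree and coefficients bounded by $k$, satisfies
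\begin{align}
\label{equation:supp:Ratio}
\E\{1/J(m)\mid G_g\}\leq\frac{\tr(\Psi P\Omega P^\T)+c_k\eta}{\{\tr(\Psi P)\}^2}.
\end{align}
Taking $P=I_n$ shows that the left side is bounded, so events of vanishing probability can be ignored.

Call a sequence of matrices $F$ \emph{reachable} if, for each $\epsilon>0$, there are such polynomials, with $k$ not depending on $n$, for which $\Prob(\|P-F\|\leq\epsilon)\to1$. Products of reachable sequences are reachable. So is $V_g^{-1}$, because $V_g$ is a polynomial with spectrum in a fixed compact subset of $(0,\infty)$. Since $\tr\Omega\leq\cc$, a reachable $F$ may replace $P$ in \eqref{equation:supp:Ratio} at a cost of $o_P(1)$, provided $\tr(\Psi F)$ is bounded away from zero.

I use two consequences of the usual net argument for independent sub-Gaussian rows \cite{Vershynin}. Let $E_{-g}$ be $E$ without row $g$, and let $\bar V=p^{-1}\sum_{h\neq g}V_h$. For any non-random $(p-1)\times n$ matrix $U$ with $\|U\|\leq1$, with probability tending to one,
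\begin{align}
\label{equation:supp:Noise}
\|p^{-1}E_{-g}^\T E_{-g}-\bar V\|\leq\cc(n/p)^{1/2},\qquad\|U^\T E_{-g}\|\leq\cc n^{1/2}.
\end{align}

\begin{lemma}
\label{lemma:supp:Reach}
If $n/p\to0$, then $(\omega\Sigma_g+V)^{-1}$ is reachable for $V\in\{V_g,I_n\}$ and $\omega\in[c^{-1},c]$.
\end{lemma}

\begin{proof}
Let $R_0=(I_n+\Sigma_g+\bar V)^{-1}$. Take $U=p^{-1/2}L_{-g}C^\T R_0^{1/2}$ in \eqref{equation:supp:Noise}, which is allowed because $U^\T U=R_0^{1/2}\Sigma_gR_0^{1/2}\preceq I_n$. Expanding $G_g$ gives
\begin{align*}
\|R_0^{1/2}(I_n+G_g)R_0^{1/2}-I_n\|=O_P\{(n/p)^{1/2}\},
\end{align*}
and hence $\|R_g-R_0\|=o_P(1)$. Put $D=V-\omega(I_n+\bar V)$, a polynomial with bounded coefficients. The matrix
\begin{align*}
Z=R_0^{1/2}(\omega\Sigma_g+V)R_0^{1/2}=\omega I_n+R_0^{1/2}DR_0^{1/2}
\end{align*}
has spectrum in a fixed compact subset of $(0,\infty)$. Let the univariate polynomial $f$ be within $\epsilon$ of $1/x$ on that set. Then $(\omega\Sigma_g+V)^{-1}=R_0^{1/2}Z^{-1}R_0^{1/2}$ is within $\epsilon$ of $R_0^{1/2}f(Z)R_0^{1/2}=f(\omega I_n+R_0D)R_0$. Replacing $R_0$ by $R_g$ changes the last expression by $o_P(1)$.
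\end{proof}

For fixed loadings, $\|\Sigma-\Sigma_g\|\leq cn/p\leq c^2$, so $(I_n+\Sigma_g)^{-1}\preceq(1+c^2)(I_n+\Sigma)^{-1}$. Averaging over $g$ proves the inequality in Remark~\ref{remark:Leverage}. Since $C\ell_g$ lies in the range of $\Sigma$, it also follows that $\pi_g\leq\cc/(1+\lambda_K)$.

\begin{proof}[Proof of Theorem \ref{theorem:Factor}]
For \ref{item:Factor:free}, first suppose $\pi_g\to0$, and take $F=V_g^{-1}\chi_k(R_g)$. On the event \eqref{equation:supp:Noise}, $\tr G_g\leq\cc$ and
\begin{align*}
I_n+\Sigma_g\preceq I_n+2G_g+2p^{-1}E_{-g}^\T E_{-g}\preceq\cc(I_n+G_g).
\end{align*}
By \eqref{equation:supp:Chi}, both $\tr(\Psi F)$ and $\tr(\Psi FV_gF^\T)$ equal $\tr(\Psi V_g^{-1})+O(1/k)$, and
\begin{align*}
\tr(\Psi F\Xi F^\T)\leq\cc k\tr(R_g\Xi)\leq\cc k\pi_g.
\end{align*}
Since $\tr(\Psi V_g^{-1})$ is bounded away from zero, the claim follows from \eqref{equation:supp:Ratio} on letting $n\to\infty$ and then $k\to\infty$.

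Under the alternative condition, pass to a subsequence along which $\lambda_K$ diverges or is bounded. If it diverges, then $\pi_g\to0$. If it is bounded, then $n/p\to0$ and $\|\Sigma-\Sigma_g\|\to0$, so $F=V_g^{-1}(I_n+\Sigma)^{-k}$ is reachable by Lemma~\ref{lemma:supp:Reach}. It differs from $V_g^{-1}$ by a bounded matrix of rank at most $K=o(n)$, and $\tr(\Psi F\Xi F^\T)\leq\cc(1+c^{-1})^{-2k}$. Conclude as before.

For \ref{item:Factor:many}, $\Omega=\omega\Sigma_g+V_g$, and $F=\Omega^{-1}$ is reachable by Lemma~\ref{lemma:supp:Reach}. The Cauchy--Schwarz inequality gives $\tr(\Psi\Omega^{-1})\geq1/\tr(\Psi\Omega)\geq1/\cc$, and \eqref{equation:supp:Ratio} gives the claim.

For \ref{item:Factor:lower}, the other rows are independent of $(y,z)$ and their law does not involve $s$. Since $y\mid z\sim N(sX,\Omega)$, \ref{fact:vanTrees} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corollary:Removal}]
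For \ref{item:Removal:iff}, $\pi_g=\omega n^{-1}\sum_r\lambda_r/(1+\lambda_r)$, so sufficiency follows from Theorem~\ref{theorem:Factor}\ref{item:Factor:free}. For necessity, let $Z=\omega V_g^{-1/2}\Sigma_gV_g^{-1/2}$, whose non-zero eigenvalues are within constant multiples of the $\lambda_r$. Then $V_g^{-1}-\Omega^{-1}=V_g^{-1/2}Z(I_n+Z)^{-1}V_g^{-1/2}$, and so
\begin{align*}
\tr(\Psi V_g^{-1})-\tr(\Psi\Omega^{-1})\geq(\cc n)^{-1}\sum_r\min(\lambda_r,1).
\end{align*}
Both traces are bounded, so Theorem~\ref{theorem:Factor}\ref{item:Factor:lower} gives necessity.

For \ref{item:Removal:loss}, $\tr(\Omega^{-1})\to T^{-1}\log(1+T)$, and Theorem~\ref{theorem:Factor}\ref{item:Factor:many} gives the first claim. Let $\Pi$ have rank $k$. The conditional variance is $X^\T\Pi\Omega\Pi X/(X^\T\Pi X)^2$, taken to be infinite if $\Pi X=0$. It is at least $1/X^\T\Pi X$, and $X^\T\Pi X=k+o_P(n)$ by \ref{fact:HW}. This settles the case $k\leq n/(1+T)$. Otherwise, \ref{fact:HW} shows that the variance is $\{1+o_P(1)\}\Tr(\Pi\Omega)/k^2$. The trace is at least the sum of the $k$ smallest eigenvalues of $\Omega$, which is at least $k+Tk^2/(2n)$. Hence $n\Tr(\Pi\Omega)/k^2\geq n/k+T/2\geq1+T/2$.
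\end{proof}

\end{document}
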